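\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Hl}{\mathcal H^1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\vep}{\varepsilon}
\newcommand{\sT}{\mathsf T}
\newcommand{\oD}{\overline\Delta}
\newcommand{\uD}{\underline\Delta}

\begin{document}

\title{A Weyl Law for Fredholm Kernels of Bounded Variation and Its Statistical Consequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ling and Zhang derived convergence rates for first-kind Fredholm equations with scattered noisy data from the assumption that the range of the operator lies in $H^m$, which gives $s_j\le Cj^{-m}$ for its singular values. We ask which kernels attain this bound, and with what constant. We prove that $j^ms_j$ converges whenever $\partial_s^{m-1}k(s,t)$ has bounded variation. The limit is positive exactly when the jumps of this derivative that are parallel to neither axis have positive length. In general it is not given by a local density. We compute it from a weighted graph that joins $s$ to $t$ whenever $(s,t)$ is such a jump point. For indicator functions of ellipses, the limit is discontinuous at a dense set of eccentricities. As an application, we determine for which of these kernels the weak-norm rate of Ling and Zhang is minimax, and find the best constant in their a priori parameter rule.
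\end{abstract}

\section{Introduction}

The accuracy with which the equation
\begin{equation}\label{eq}
(Kx)(s)=\int_0^1k(s,t)\,x(t)\,dt=y(s),\qquad s\in I=(0,1),
\end{equation}
can be solved from noisy data depends on the singular values $s_j(K)$ \cite{EHN}. Ling and Zhang \cite{LZ} analyze Tikhonov regularization of \eqref{eq} from point samples under the hypothesis $R(K)\subset H^m(I)$. From the resulting bound $s_j(K)\le Cj^{-m}$ they obtain upper bounds for the error and a parameter rule with an unspecified constant.

This bound need not be attained. If $\partial_s^mk$ is square integrable, then $s_j(K)=o(j^{-m-1/2})$, by an argument that goes back to Weyl \cite{Weyl,BS77}. The two test kernels of \cite{LZ} attain it because $\partial_s^{m-1}k$ jumps across the diagonal. The range hypothesis also allows jumps across many curves in general position, and it is natural to ask what happens then.

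Exact asymptotics are well understood when the singularity lies on the diagonal. The basic results are due to Birman and Solomyak \cite{BS70}. They have been extended to slowly varying factors \cite{Dostanic}, singular measures \cite{RT} and operator-valued symbols \cite{MXZ}; see also \cite{Ponge}. A single monotone curve reduces to the diagonal by a change of variable. Several singularities contribute additively when the corresponding operators are asymptotically orthogonal \cite[Theorem 2.2]{PY}.

Orthogonality fails as soon as two jump curves have overlapping projections on one of the axes. This already happens for $\int_{u(s)}^{v(s)}x(t)\,dt$, for which Lomakina \cite{Lomakina} obtained asymptotic estimates. The periodic moving average is diagonal in the Fourier basis, and Johnstone and Raimondo \cite{JR} showed that the arithmetic of its width affects statistical recovery. For general systems of curves, or for the indicator function of a general planar domain, we know of no earlier proof that $j^ms_j(K)$ converges.

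The present paper treats all real kernels on $Q=I^2$ such that, for an integer $m\ge1$,
\begin{equation}\label{H}
\partial_s^lk\in L^2(Q)\quad(0\le l\le m-1),\qquad g:=\partial_s^{m-1}k\in BV(Q).
\end{equation}
Let $\Sigma$ be the jump set of $g$, with unit normal $\nu=(\nu_s,\nu_t)$ and one-sided limits $g^\pm$. We call
\[
\Gamma=\{p\in\Sigma:\ \nu_s(p)\nu_t(p)\ne0\}
\]
the \emph{oblique jump set}. On $\Gamma$ we choose $\nu_s>0$ and put $a=g^+-g^-$ and $\kappa=|\nu_t/\nu_s|$, so that $\kappa$ is the slope $|ds/dt|$. We write $\Hl$ for length, $G$ for the operator with kernel $g$, and $(Jx)(s)=\int_0^sx$. Since $(Kx)^{(m-1)}=Gx$, the operator $K-J^{m-1}G$ has finite rank. The letter $C$ denotes constants that may change from line to line.

Our results are the following.
\begin{itemize}
\item Under \eqref{H}, the limit $\Lambda^m=\lim j^ms_j(K)$ exists, and it is positive if and only if $\Hl(\Gamma)>0$ (Theorem \ref{main}). The jump set may be dense and of infinite length, and $Dg$ may have a Cantor part.
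\item If $\Hl(\Gamma)<\infty$, then
\[
\Lambda=\frac1\pi\int_0^1\bigl\langle(A_t^*A_t)^{\frac1{2m}}\delta_t,\delta_t\bigr\rangle\,dt,
\]
where $A_t$ is an explicit matrix on the component of $t$ in the bipartite graph with edge set $\Gamma$. The general case is a limit of this one. The classical local formula is an upper bound, and it is exact only if almost every line parallel to an axis meets $\Gamma$ at most once (Corollary \ref{local}).
\item If also $R(K)\subset H^m(I)$, the weak-norm rate of \cite{LZ} is minimax if and only if $\Hl(\Gamma)>0$. For equidistributed points we obtain the exact worst-case risk of Tikhonov regularization and the best constant in the parameter rule (Theorem \ref{stat}).
\end{itemize}

Three ideas are borrowed. Matrices indexed by orbits appear as symbols in the Fredholm theory of operators with shifts \cite{AL}. Computing a spectral distribution from traces of powers is the method of \cite{KMS}. Our treatment of general $BV$ functions rests on the Haar approximation theorem of Cohen, DeVore, Petrushev and Xu \cite{CDPX}.

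Section 2 defines the constant and gives its variational form. Section 3 proves the asymptotic formula for model kernels with finitely many jump curves, and Section 4 extends it to \eqref{H}. Section 5 contains the statistical consequences and examples.

\section{Variational characterization of the Weyl constant}

The set $\Sigma$ is covered, up to an $\Hl$-null set, by countably many $C^1$ arcs, to which $\nu$ is normal almost everywhere \cite[Theorem 3.78]{AFP}. For Borel functions $\Phi\ge0$ on $\Gamma$, the area formula gives
\begin{equation}\label{area}
\int_I\sum_{s:(s,t)\in\Gamma}\Phi\,dt=\int_\Gamma\Phi\,|\nu_s|\,d\Hl,\qquad
\int_I\sum_{t:(s,t)\in\Gamma}\Phi\,ds=\int_\Gamma\Phi\,|\nu_t|\,d\Hl .
\end{equation}

A \emph{piece} is a Borel set $\{(\gamma(t),t):t\in E\}\subset\Gamma$, relatively compact in $Q$, on which $a$ is bounded and $\nu\perp(\gamma',1)$. Here $\gamma$ is a $C^1$ diffeomorphism of $\R$ with $\gamma'$ and $1/\gamma'$ bounded. A finite disjoint union of pieces is called \emph{simple}. The oblique part of a $C^1$ arc is a countable union of short graphs of such maps. After subdividing these, we can write $\Gamma$, up to an $\Hl$-null set, as a disjoint union of pieces $\Gamma_1,\Gamma_2,\dots$, with maps $\gamma_1,\gamma_2,\dots$. The list may be chosen to begin with the pieces of any given simple set.

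We regard each $B\subset\Gamma$ as the edge set of a bipartite graph. Its vertices are two copies of $I$, the $s$-vertices and the $t$-vertices.

\begin{lemma}\label{weight}
For almost every $t_0\in I$, the component of the $t$-vertex $t_0$ in the graph $\Gamma$ is countable, has all its edges in $\bigcup_i\Gamma_i$, and carries a unique function $\omega>0$ with
\[
\omega(t_0)=1,\qquad \omega(s)=\kappa(s,t)\,\omega(t)\quad\text{on every edge }(s,t).
\]
Any prescribed null set of vertices is avoided by this component for almost every $t_0$.
\end{lemma}

\begin{proof}
Let $\mathcal G$ be the countable group generated by the $\gamma_i$. For $\Theta\in\mathcal G$, the fixed points at which $\Theta'\ne1$ are isolated, hence countable. Let $N_0$ consist of all these points, both projections of $\Gamma\setminus\bigcup_i\Gamma_i$, and the prescribed null set. Then $\mathcal GN_0$ is null.

Take $t_0\notin\mathcal GN_0$. By induction on the distance from $t_0$, every vertex of its component lies in $\mathcal Gt_0$, hence outside $N_0$, and every edge lies in some $\Gamma_i$. A closed walk at $t_0$ defines $\Theta\in\mathcal G$ with $\Theta(t_0)=t_0$. The product of the factors $\kappa^{\pm1}$ along the walk is $|\Theta'(t_0)|=1$. So $\omega$ is well defined by multiplying these factors along paths from $t_0$.
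\end{proof}

Let $B\subset\Gamma$ be a Borel set of finite length. By \eqref{area} and Lemma \ref{weight}, for almost every $t_0$ all degrees are finite in the component of $t_0$ in the graph $B$. Denote its sets of $s$- and $t$-vertices by $\mathcal S$ and $\mathcal T$, and the unit vector at $t_0$ by $\delta\in\ell^2(\mathcal T)$.

\begin{definition}
Let $A=A_{B,t_0}:\ell^2(\mathcal T)\to\ell^2(\mathcal S)$ be the matrix
\begin{equation}\label{A}
A(s,t)=a(s,t)\,\omega(s)^{m-\frac12}\,\omega(t)^{\frac12}\quad\text{for }(s,t)\in B,
\end{equation}
with all other entries zero. The \emph{Weyl constant} of $B$ is
\begin{equation}\label{Lambda}
\Lambda(B)=\frac1\pi\int_I\bigl\langle(A^*A)^{\frac1{2m}}\delta,\delta\bigr\rangle\,dt_0 .
\end{equation}
\end{definition}

Matrices always act on their maximal domains. Thus $A$ may be unbounded, but it is closed and densely defined, because its rows and columns are finite. The integrand in \eqref{Lambda} is measurable, since the proofs of Theorems \ref{model} and \ref{main} obtain it from explicit Borel functions by limits and integration.

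Put
\[
f(\lambda)=\frac{\lambda}{1+\lambda},\qquad c_m=\int_0^\infty\frac{dv}{1+v^{2m}},\qquad F(A)=\langle f(A^*A)\delta,\delta\rangle .
\]
The last assertion of the next lemma is a case of monotone convergence of forms \cite{Simon}.

\begin{lemma}\label{var}
We have
\begin{equation}\label{varform}
F(A)=\min_u\bigl\{\|Au\|^2+\|u-\delta\|^2\bigr\},\qquad
\int_\R F(|\eta|^{-m}A)\,d\eta=2c_m\bigl\langle(A^*A)^{\frac1{2m}}\delta,\delta\bigr\rangle .
\end{equation}
If functions $\chi_n:\mathcal S\to[0,1]$ increase pointwise to $1$, then $F(\chi_nA)$ increases to $F(A)$. The same holds for every multiple of $A$.
\end{lemma}

\begin{proof}
The minimizer is $u=(1+A^*A)^{-1}\delta$, and the minimum is $1-\langle u,\delta\rangle=F(A)$. The second identity follows from the spectral theorem and $\int_\R f(\lambda\eta^{-2m})\,d\eta=2c_m\lambda^{1/2m}$.

By the first identity, $F(\chi_nA)$ increases and is at most $F(A)$. The corresponding minimizers are bounded, so a subsequence converges weakly, and hence pointwise, to some $u$. Since the rows are finite, Fatou's lemma gives $\|Au\|^2+\|u-\delta\|^2\le\lim F(\chi_nA)$.
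\end{proof}

\section{Asymptotic analysis with finitely many jump curves}

In this section $B$ is a simple set with pieces $\{(\gamma_i(t),t):t\in E_i\}$, $1\le i\le N$. Put $a_i(t)=a(\gamma_i(t),t)$ on $E_i$ and $a_i=0$ elsewhere on $\R$. We study the model operator $K_B=J^{m-1}G_B$, where $G_B$ has the kernel
\begin{equation}\label{gB}
\sum_{i=1}^Na_i(t)\,\mathbf 1\{s>\gamma_i(t)\}.
\end{equation}
A change of variable shows that $G_B=JT$, where $T$ is the bounded operator on $L^2(I)$ with
\[
T^*y=\sum_ia_i\cdot(y\circ\gamma_i).
\]
Thus $K_B=J^mT$.

\subsection{Preliminaries}

For a compact operator $X$, let $\oD_m(X)$ and $\uD_m(X)$ be the upper and lower limits of $j^ms_j(X)$. The following facts come from the Ky Fan inequalities and $s_j(J)\le C/j$.

\begin{lemma}[{\cite[Chapter 11]{BS87}}]\label{kyfan}
Let $X$ and $Y$ be compact.
\begin{enumerate}
\item[(i)] For $\Delta=\oD_m$ or $\uD_m$, we have $\Delta(X+Y)^{\frac1{m+1}}\le\Delta(X)^{\frac1{m+1}}+\oD_m(Y)^{\frac1{m+1}}$. In particular, finite rank perturbations do not change $\Delta$.
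\item[(ii)] $\oD_m(J^{m-1}Y)\le C\,\oD_1(Y)$, where $C$ depends only on $m$.
\item[(iii)] If $Y$ has rank at most $r$, then $s_{r+j}(X)\le j^{-1/2}\|X-Y\|_{\HS}$.
\end{enumerate}
\end{lemma}

We also use Karamata's theorem for the Stieltjes transform, applied to the counting function of the numbers $s_j^{-2}$.

\begin{theorem}[{\cite[Theorem 1.7.4]{BGT}}]\label{tauber}
Let $X$ be compact and $0\le\Lambda<\infty$. Then $j^ms_j(X)\to\Lambda^m$ if and only if $h\tr f(h^{-2m}X^*X)\to c_m\Lambda$ as $h\downarrow0$.
\end{theorem}

Finally, nonnegative trace class operators satisfy
\begin{equation}\label{subadd}
\tr f(X)\le\tr f(X+Y)\le\tr f(X)+\tr f(Y).
\end{equation}
The first inequality is the min-max principle. For the second, write $\tr f(X+Y)=\tr XR+\tr YR$ with $R=(1+X+Y)^{-1}$, and use $R\le(1+X)^{-1}$ and $R\le(1+Y)^{-1}$.

\subsection{Convergence of traces}

We first restrict to a band of frequencies. Let $\psi\in C_c^\infty(\R)$ be even and nonnegative, and let $\Psi_h$ be the operator on $L^2(I)$ that multiplies $e^{2\pi ijs}$ by $\psi(2\pi hj)$. On the component of $t_0$, let $\sT$ be the matrix with entries $a\kappa^{-1/2}$ on the edges, so that $A=\omega^m\sT$. Its norm is bounded uniformly in $t_0$, since its entries are bounded and all degrees are at most $N$. Put
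\[
X_h=T^*\Psi_hT,\qquad Y_\eta=\sT^*\psi(\eta/\omega)\,\sT .
\]

\begin{lemma}\label{moments}
For $\phi(\lambda)=\lambda^r$ with $r=1,2,\dots$, and for $\phi=f$,
\[
\lim_{h\downarrow0}h\tr\phi(X_h)=\frac1{2\pi}\int_I\int_\R\langle\phi(Y_\eta)\delta,\delta\rangle\,d\eta\,dt_0<\infty .
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: the trace as an integral.}
Let $\check\psi(y)=\frac1{2\pi}\int\psi(\xi)e^{i\xi y}d\xi$. By Poisson summation, $\Psi_h$ has the kernel $\sum_{n\in\mathbb Z}h^{-1}\check\psi((s-s'+n)/h)$. The sets $\gamma_i(E_i)$ lie in a compact subset of $I$. Hence, up to an error uniformly smaller than every power of $h$, the kernel of the finite rank operator $X_h$ is
\[
\sum_{i,j}a_i(t)\,a_j(t')\,h^{-1}\check\psi\Bigl(\frac{\gamma_i(t)-\gamma_j(t')}h\Bigr).
\]
Write $\tr X_h^r$ as an integral over $t_0,\dots,t_{r-1}$, with $t_r=t_0$, and expand it over index strings $(i_1,j_1,\dots,i_r,j_r)$. In each term substitute
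\[
t_l=\gamma_{j_l}^{-1}\bigl(\gamma_{i_l}(t_{l-1})+hy_l\bigr),\qquad 1\le l<r .
\]
Up to $o(1)$, the quantity $h\tr X_h^r$ is then the sum over all strings of
\begin{equation}\label{term}
\int_{\R^{r-1}}\!\int_I\ \prod_{l=1}^ra_{i_l}(t_{l-1})a_{j_l}(t_l)\ \prod_{l<r}\frac{\check\psi(y_l)}{|\gamma_{j_l}'(t_l)|}\ \check\psi\Bigl(\frac{\gamma_{i_r}(t_{r-1})-\gamma_{j_r}(t_0)}h\Bigr)\,dt_0\,dy .
\end{equation}

\textbf{Step 2: the limit of one term.}
Define functions of $t_0$ by
\[
\tau_0=t_0,\qquad v_l=\gamma_{i_l}(\tau_{l-1}),\qquad\tau_l=\gamma_{j_l}^{-1}(v_l),\qquad p_l=\frac{dv_l}{dt_0}\qquad(1\le l\le r).
\]
Fix $y$ and $l<r$. The maps $t_0\mapsto t_l$ are bi-Lipschitz uniformly in $h$, and they converge uniformly to $\tau_l$. Approximating $a_i$ in $L^1$ by continuous functions, we see that $a_i(t_l)\to a_i(\tau_l)$ in $L^1(I)$. The chain rule gives
\[
\gamma_{i_r}(t_{r-1})=v_r+h\sum_{l<r}y_l\,p_r/p_l+o(h).
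\]
So the last factor in \eqref{term} tends to $0$ if $\tau_r\ne t_0$, and to $\check\psi(\sum_{l<r}y_lp_r/p_l)$ if $\tau_r=t_0$. The integrand is bounded by $C\prod_{l<r}|\check\psi(y_l)|$, so we may pass to the limit. By Fourier inversion,
\[
\int_{\R^{r-1}}\prod_{l<r}\check\psi(y_l)\ \check\psi\Bigl(\sum_{l<r}y_l\frac{p_r}{p_l}\Bigr)dy=\frac1{2\pi|p_r|}\int_\R\prod_{l=1}^r\psi(\eta/p_l)\,d\eta .
\]
At all but countably many points with $\tau_r=t_0$ we have $d\tau_r/dt_0=1$. At these points $p_r=\gamma_{j_r}'(\tau_r)$ and $\prod_l|\gamma_{i_l}'(\tau_{l-1})|=\prod_l|\gamma_{j_l}'(\tau_l)|$. The limit of \eqref{term} is therefore
\begin{equation}\label{limterm}
\frac1{2\pi}\int_{\{\tau_r=t_0\}}\int_\R\ \prod_{l=1}^r\frac{a_{i_l}(\tau_{l-1})}{|\gamma_{i_l}'(\tau_{l-1})|^{1/2}}\ \psi(\eta/p_l)\ \frac{a_{j_l}(\tau_l)}{|\gamma_{j_l}'(\tau_l)|^{1/2}}\,d\eta\,dt_0 .
\end{equation}

\textbf{Step 3: summation.}
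The pieces are disjoint, and each vertex lies on at most one edge of each piece. Hence the strings for which $\tau_r=t_0$ and all the factors $a_i$ are nonzero correspond bijectively to the closed walks $\tau_0,v_1,\tau_1,\dots,v_r,\tau_r$ in the graph $B$. On such a walk $|p_l|=\omega(v_l)$, and the $l$th factor in \eqref{limterm} equals
\[
\sT(v_l,\tau_{l-1})\,\psi(\eta/\omega(v_l))\,\sT(v_l,\tau_l).
\]
The sum over the walks is $\langle Y_\eta^r\delta,\delta\rangle$. This proves the claim for powers.

\textbf{Step 4: the function $f$.}
The spectra of all $X_h$ and $Y_\eta$ lie in one interval $[0,M]$. Given $\vep>0$, choose a polynomial $q$ with $|f(\lambda)-\lambda q(\lambda)|\le\vep\lambda$ there. By the case $r=1$, replacing $f$ by $\lambda q(\lambda)$ changes each side by at most $C\vep$.
\end{proof}

\begin{theorem}\label{model}
If $B$ is simple, then $\Lambda(B)<\infty$ and $j^ms_j(K_B)\to\Lambda(B)^m$.
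\end{theorem}

\begin{proof}
Let $S$ multiply $e^{2\pi ijs}$ by $(2\pi ij)^{-m}$ for $j\ne0$ and annihilate constants. The range of $J^m-S$ consists of polynomials of degree at most $m$, so we may replace $K_B$ by $ST$. Put $\mathcal N(h)=h\tr f(h^{-2m}T^*S^*ST)$.

Choose an increasing sequence of even functions $\chi_R\in C_c^\infty(\R\setminus\{0\})$, $R=1,2,\dots$, with values in $[0,1]$ and equal to $1$ for $1/R\le|\xi|\le R$. Take $\psi(\xi)=\chi_R(\xi)^2\xi^{-2m}$. Then $h^{-2m}S^*S-\Psi_h\ge0$, and \eqref{subadd} gives, for $h\le1$,
\[
0\le\mathcal N(h)-h\tr f(X_h)\le h\,\#\{j:0<|2\pi hj|<1/R\}+h\|T\|^2\!\!\sum_{|2\pi hj|>R}\!\!(2\pi hj)^{-2m}\le\frac CR .
\]
By Lemma \ref{moments}, the lower and upper limits of $\mathcal N(h)$ lie in $[L_R,L_R+C/R]$, where
\[
L_R=\frac1{2\pi}\int_I\int_\R F\bigl(\chi_R(\eta/\omega)\,|\eta|^{-m}A\bigr)\,d\eta\,dt_0<\infty .
\]
Lemma \ref{var} and monotone convergence give $L_R\uparrow c_m\Lambda(B)$. Hence $\mathcal N(h)\to c_m\Lambda(B)<\infty$, and Theorem \ref{tauber} applies.
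\end{proof}

\section{Asymptotics for kernels of bounded variation}

We now show that only the oblique jumps of $g$ affect the leading term. Throughout, $\mu=|Dg|$ is the total variation measure.

\subsection{Preliminaries}

\begin{theorem}[{\cite[Sections 3.7 and 3.9]{AFP}, \cite[Section 5.9, Theorem 3]{EG}}]\label{fine}
Let $g\in BV(Q)$.
\begin{enumerate}
\item[(i)] The measure $\mu$ vanishes on $\Hl$-null sets. The restriction of $Dg$ to $\Sigma$ equals $(g^+-g^-)\nu\,\Hl$ and depends linearly on $g$.
\item[(ii)] For $\Hl$-almost every $p\in Q$, the functions $z\mapsto g(p+rz)$ converge in $L^2_{\rm loc}(\R^2)$ as $r\downarrow0$. The limit is constant if $p\notin\Sigma$. It equals $g^\pm(p)$ on $\{\pm z\cdot\nu(p)>0\}$ if $p\in\Sigma$.
\end{enumerate}
\end{theorem}

\begin{theorem}[{\cite[Section 8]{CDPX}}]\label{haar}
Let $q$ be an open square with sides parallel to the axes, $g\in BV(q)$ and $N\ge1$. There is a linear combination $g_N$ of at most $N$ bivariate Haar functions on $q$, counting the constant function as one of them, such that
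\[
\|g-g_N\|_{L^2(q)}\le CN^{-1/2}|Dg|(q).
\]
The constant $C$ is absolute.
\end{theorem}

The constant does not depend on $q$ because both sides scale in the same way. Each Haar function is a product of a function of $s$ and a function of $t$, so the kernel $g_N$ has rank at most $N$. We also use the Poincar\'e inequality $\|g-\operatorname{mean}_qg\|_{L^2(q)}\le C|Dg|(q)$.

\subsection{Main results}

\begin{lemma}\label{oblique}
For every $g\in BV(Q)$ we have $\oD_1(G)\le C\mu(\Gamma)=C\int_\Gamma|a|\,d\Hl$, with an absolute constant $C$.
\end{lemma}

\begin{proof}
Fix $\beta>\mu(\Gamma)$. Divide $I$ into $L$ equal intervals and $Q$ into the corresponding open squares $q$. Let $P_L$ be the orthogonal projection onto the functions that are constant on each interval. Then $G$ differs from $G'=(1-P_L)G(1-P_L)$ by an operator of rank at most $2L$.

On $q$, the kernel of $G'$ is $\Pi_qg$, where $\Pi_q$ subtracts the mean in $s$ and then the mean in $t$. This is an orthogonal projection in $L^2(q)$ that annihilates functions of one variable and does not increase rank. By the Poincar\'e inequality,
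\begin{equation}\label{eq-q}
\theta_q:=L\,\|\Pi_qg\|_{L^2(q)}\le CL\mu(q).
\end{equation}
Put $\theta_L(p)=\theta_q$ for $p\in q$, and $\theta_L=0$ on the grid lines. At a point $p\notin\Gamma$, the limit in Theorem \ref{fine}(ii) is a function of one variable. The square containing $p$ lies within distance $2/L$ of $p$. Hence $\theta_L(p)\to0$ for $\mu$-almost every $p\notin\Gamma$. By dominated convergence, for all large $L$,
\begin{equation}\label{dom}
\sum_q\min(\theta_q,\beta)\,\mu(q)=\int_Q\min(\theta_L,\beta)\,d\mu\le\beta^2 .
\end{equation}

On the squares with $\theta_q\le\beta$ we approximate $\Pi_qg$ by zero. By \eqref{eq-q} and \eqref{dom}, the total squared error is at most $CL^{-1}\sum\theta_q\mu(q)\le C\beta^2/L$.

The other squares have total mass at most $\beta$, by \eqref{dom}. On each of them we approximate $\Pi_qg$ by $\Pi_qg_{N_q}$, with $g_{N_q}$ from Theorem \ref{haar} and $N_q=\lceil L\mu(q)/\beta\rceil$. Since $L\mu(q)/\beta\ge1/C$ by \eqref{eq-q}, we have $\sum N_q\le CL$. The total squared error is at most $C\sum\mu(q)^2/N_q\le C\beta^2/L$.

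Thus $G$ is within Hilbert--Schmidt distance $C\beta L^{-1/2}$ of an operator of rank at most $CL$. Lemma \ref{kyfan}(iii) with $j=L$ gives $\oD_1(G)\le C\beta$. Let $\beta\downarrow\mu(\Gamma)$.
\end{proof}

\begin{lemma}\label{approx}
If $B\subset\Gamma$ is simple, then $\oD_m(K-K_B)\le C\mu(\Gamma\setminus B)$, where $C$ depends only on $m$.
\end{lemma}

\begin{proof}
By Lemma \ref{kyfan}(i) and (ii), it suffices to bound $\oD_1(G-G_B)$. The kernel \eqref{gB} need not lie in $BV(Q)$, so we choose $b_i\in C_c^\infty(I\cap\gamma_i^{-1}(I))$ with $\|a_i-b_i\|_{L^2}\le\vep$. Let $\widetilde G$ have the kernel
\[
\tilde g=\sum_ib_i(t)\mathbf 1\{s>\gamma_i(t)\}\in BV(Q).
\]
The normals of two rectifiable sets agree up to sign almost everywhere on their intersection. In particular, the graphs of the $\gamma_i$ meet $\Sigma\setminus\Gamma$ in null sets. By Theorem \ref{fine}(i), the oblique jump of $g-\tilde g$ is almost everywhere equal to
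\[
a\,\mathbf 1_{\Gamma\setminus B}+\sum_i(a_i-b_i)(t)\,\mathbf 1\{s=\gamma_i(t)\}.
\]
Lemma \ref{oblique} gives $\oD_1(G-\widetilde G)\le C\mu(\Gamma\setminus B)+C_B\vep$, with $C_B$ independent of $\vep$.

Next, $\|(1-P_L)\mathbf 1\{\cdot>c\}\|_{L^2(I)}\le L^{-1/2}$ for every real $c$. So $\|(1-P_L)(\widetilde G-G_B)\|_{\HS}\le N\vep L^{-1/2}$, and Lemma \ref{kyfan}(iii) gives $\oD_1(\widetilde G-G_B)\le2N\vep$. Apply Lemma \ref{kyfan}(i) and let $\vep\to0$.
\end{proof}

\begin{theorem}\label{main}
Assume \eqref{H}. There is a number $\Lambda\in[0,\infty)$ such that
\[
\lim_{j\to\infty}j^ms_j(K)=\Lambda^m .
\]
It equals $\Lambda(\Gamma)$ if $\Hl(\Gamma)<\infty$, and in all cases
\begin{equation}\label{general}
\Lambda=\lim_{\vep\downarrow0}\Lambda\bigl(\Gamma\cap\{|a|>\vep\}\bigr).
\end{equation}
Moreover, $\Lambda>0$ if and only if $\Hl(\Gamma)>0$.
\end{theorem}

\begin{proof}
\textbf{Step 1: existence.}
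Let $\Delta$ be $\oD_m(K)$ or $\uD_m(K)$. For simple $B$, Theorem \ref{model} and Lemmas \ref{kyfan}(i) and \ref{approx} give
\begin{equation}\label{stab}
\bigl|\Delta^{\frac1{m+1}}-\Lambda(B)^{\frac m{m+1}}\bigr|\le C\mu(\Gamma\setminus B)^{\frac1{m+1}} .
\end{equation}
For $B=\Gamma_1\cup\dots\cup\Gamma_n$ the right side tends to zero. So the upper and lower limits are finite and equal.

\textbf{Step 2: the formula.}
We extend \eqref{stab} to Borel sets $B\subset\Gamma$ of finite length. By Lemma \ref{weight} we may assume $B\subset\bigcup_i\Gamma_i$. Let $I_n$ be the set of $s$-vertices all of whose edges in $B$ lie in $\Gamma_1\cup\dots\cup\Gamma_n$. Almost every degree is finite, so these Borel sets increase to a set of full measure. The sets $B_n=B\cap(I_n\times I)$ are simple. Since $\nu_t\ne0$ on $\Gamma$, \eqref{area} gives $\mu(B\setminus B_n)\to0$.

The matrix $\mathbf 1_{I_n}A_{B,t_0}$ is block diagonal, and its block containing $t_0$ is $A_{B_n,t_0}$. Lemmas \ref{weight} and \ref{var} therefore give $\Lambda(B_n)\uparrow\Lambda(B)$, and \eqref{stab} holds for $B$. Now take $B=\Gamma$ if its length is finite. In general take $B=\Gamma\cap\{|a|>\vep\}$, whose length is at most $\mu(\Gamma)/\vep$.

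\textbf{Step 3: positivity.}
If $\Hl(\Gamma)=0$, then \eqref{stab} with $B=\emptyset$ gives $\Lambda=0$. Otherwise we may assume $\Hl(\Gamma_1)>0$. Take $B=\Gamma_1\cup\dots\cup\Gamma_n$ and $(s,t_0)\in\Gamma_1$, and let $u$ be the row of $A_{B,t_0}$ at $s$. By \eqref{varform}, deleting the other rows can only decrease the integrand of \eqref{Lambda}. Hence
\[
\bigl\langle(A^*A)^{\frac1{2m}}\delta,\delta\bigr\rangle\ge u(t_0)^2\,\|u\|^{\frac1m-2}.
\]
The entry $u(t_0)$ is nonzero and independent of $n$. Also
\[
\|u\|\le\kappa(s,t_0)^m\sum_{t:(s,t)\in\Gamma}|a|\,\kappa^{-1/2}.
\]
By \eqref{area}, the integral of the last sum over $s$ is $\int_\Gamma|a||\nu_s\nu_t|^{1/2}d\Hl\le\mu(\Gamma)$, so the sum is finite almost everywhere. Thus the integrand has a positive lower bound, independent of $n$, on a set of positive measure. By \eqref{stab}, $\Lambda>0$.
\end{proof}

\begin{rem}
Theorem \ref{main} does not use the range hypothesis. For instance, it applies with $m=1$ to the indicator function of any set of finite perimeter. The range hypothesis alone does not give a limit: the operator with eigenfunctions $\sin j\pi s$ and eigenvalues $2^{-m\lceil\log_2j\rceil}$ maps into $H^m(I)$, but $j^ms_j$ oscillates.
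\end{rem}

\begin{cor}\label{local}
Assume \eqref{H} and $\Hl(\Gamma)<\infty$. Then
\begin{equation}\label{localbound}
\Lambda\le\frac1\pi\int_\Gamma|a|^{\frac1m}\,|\nu_t|^{1-\frac1{2m}}\,|\nu_s|^{\frac1{2m}}\,d\Hl .
\end{equation}
Equality holds if and only if almost every line parallel to either axis meets $\Gamma$ at most once.
\end{cor}

\begin{proof}
Jensen's inequality gives
\[
\bigl\langle(A^*A)^{\frac1{2m}}\delta,\delta\bigr\rangle\le\Bigl(\sum_sA(s,t_0)^2\Bigr)^{\frac1{2m}}\le\sum_s|a(s,t_0)|^{\frac1m}\kappa(s,t_0)^{1-\frac1{2m}} .
\]
By \eqref{area}, integration yields \eqref{localbound}, whose right side is finite. Both inequalities are equalities if the component of $t_0$ has at most one edge. The second is strict if $t_0$ has at least two neighbours. If $t_0$ has one neighbour $s$, and $s$ has another neighbour $t$, then $\langle A\delta,A\delta_t\rangle\ne0$. In that case $\delta$ is not an eigenvector of $A^*A$, and the first inequality is strict. So equality holds exactly when almost every component has at most one edge. By Lemma \ref{weight}, this is the stated condition.
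\end{proof}

\section{Applications and discussions}

\subsection{Optimal rates and parameter choice}

We return to the setting of \cite{LZ}. Assume \eqref{H} and $R(K)\subset H^m(I)$, so that $K:L^2\to H^m$ is bounded by the closed graph theorem. We observe $w_i=(Kx^\dagger)(z_i)+e_i$, where the errors are independent, with mean zero and variance $\sigma^2$. The points $z_1,\dots,z_n$ are quasi-uniform, meaning that the ratio of their fill distance to their separation is bounded. With $|y|_n^2=\frac1n\sum y(z_i)^2$, we then have, for large $n$ \cite[Theorems 3.3 and 3.4]{Utreras},
\begin{equation}\label{sampling}
\|Kx\|^2\le C\bigl(|Kx|_n^2+n^{-2m}\|x\|^2\bigr),\qquad|Kx|_n^2\le C\bigl(\|Kx\|^2+n^{-2m}\|x\|^2\bigr).
\end{equation}

Fix $\sigma,\rho>0$. Let $x_{n,\alpha}$ minimize $|Kx-w|_n^2+\alpha\|x\|^2$, where $\alpha$ follows the a priori rule
\begin{equation}\label{rule}
\alpha^{\frac12+\frac1{4m}}=c\,\sigma n^{-\frac12}\rho^{-1}.
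\end{equation}
The weak norm of \cite{LZ} is $\|v\|_{W^*}=\|(K^*K)^{1/4}v\|$. It is shown in \cite[Section 3]{LZ} that, for fixed $c>0$,
\[
\mathcal R_n(c):=\sup_{\|x^\dagger\|\le\rho}\mathbb E\|x_{n,\alpha}-x^\dagger\|_{W^*}^2=O(r_n),\qquad r_n=(\sigma n^{-\frac12})^{\frac{2m}{2m+1}}\rho^{\frac{2m+2}{2m+1}} .
\]
Let $D_n=\sup_{z\in I}|\frac1n\#\{i:z_i\le z\}-z|$ be the discrepancy of the points, and put $d_m=\int_0^\infty v^m(1+v^{2m})^{-2}dv$.

\begin{theorem}\label{stat}
The following hold as $n\to\infty$.
\begin{enumerate}
\item[(i)] If $\Hl(\Gamma)>0$ and the errors are Gaussian, every estimator $\hat x$ satisfies
\[
\sup_{\|x^\dagger\|\le\rho}\mathbb E\|\hat x-x^\dagger\|_{W^*}^2\ge r_n/C .
\]
\item[(ii)] If $\Hl(\Gamma)=0$, then $\inf_{c>0}\mathcal R_n(c)=o(r_n)$.
\item[(iii)] If $\Hl(\Gamma)>0$ and $D_n=o(n^{-1/(2m+1)})$, then
\[
\frac{\mathcal R_n(c)}{r_n}\to c^{\frac{2m}{2m+1}}\Bigl(\frac{3\sqrt3}{16}+\frac{d_m\Lambda}{c^2}\Bigr).
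\]
The limit is smallest at $c_*=\Bigl(\dfrac{16(m+1)\,d_m\Lambda}{3\sqrt3\,m}\Bigr)^{1/2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\phi_j$ be the right singular vectors of $K$.

(i) Take $N=\lceil(n\rho^2/\sigma^2)^{1/(2m+1)}\rceil$ and consider $x^\dagger=\rho N^{-1/2}\sum_{N<j\le2N}\pm\phi_j$. By \eqref{sampling}, changing the $j$th sign gives the Kullback--Leibler divergence $2n\rho^2|K\phi_j|_n^2/(N\sigma^2)\le C$. By Assouad's lemma \cite[Theorem 2.12]{Tsybakov}, for some choice of signs the coefficients $(\hat x,\phi_j)$ have at least $N/C$ wrong signs in expectation. Each wrong sign contributes at least $s_{2N}\rho^2/N$ to the loss. Theorem \ref{main} gives $s_{2N}\ge N^{-m}/C$, which proves (i).

(ii) Let $K_n:L^2\to(\R^n,|\cdot|_n)$ be the sampled operator. Put
\[
Z=(K^*K+\alpha)^{-\frac12},\quad U=(K^*K)^{\frac14}Z,\quad V=ZK^*KZ,\quad V_n=ZK_n^*K_nZ,\quad H=(1+V_n-V)^{-1}.
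\]
Then $(K_n^*K_n+\alpha)^{-1}=ZHZ$ and $x_{n,\alpha}-x^\dagger=ZHZ(K_n^*e-\alpha x^\dagger)$. The covariance of $K_n^*e$ is $\sigma^2K_n^*K_n/n$, so
\begin{equation}\label{risk}
\mathcal R_n(c)=\rho^2\alpha^2\|UHZ\|^2+\frac{\sigma^2}n\|UHV_n^{1/2}\|_{\HS}^2 .
\end{equation}
We have $\|U\|^2\le\alpha^{-1/2}$ and $\|Z\|^2\le\alpha^{-1}$. For fixed $c$ we have $n\alpha\to\infty$. So for large $n$, \eqref{sampling} gives $\|H\|\le C$ and $V_n\le CV+Cn^{-2m}/\alpha$, with $C$ independent of $c$. Since $V_n$ has rank at most $n$, Theorems \ref{tauber} and \ref{main} yield
\begin{equation}\label{trV}
\tr V_n\le C\tr V+Cn^{1-2m}/\alpha\le C(\Lambda+o(1))\,\alpha^{-\frac1{2m}} .
\end{equation}
The rule \eqref{rule} means that
\begin{equation}\label{scale}
\sigma^2/n=c^{-2}\rho^2\alpha^{1+\frac1{2m}},\qquad\rho^2\alpha^{\frac12}=c^{\frac{2m}{2m+1}}r_n .
\end{equation}
If $\Lambda=0$, we obtain $\limsup\mathcal R_n(c)/r_n\le Cc^{2m/(2m+1)}$ for every $c$. This proves (ii).

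(iii) For $y=Kx$, integration by parts and the interpolation inequality $\|y'\|\le C\|y\|^{1-1/m}\|y\|_{H^m}^{1/m}$ give
\[
\bigl||y|_n^2-\|y\|^2\bigr|\le2D_n\|y\|\|y'\|\le CD_n\alpha^{-\frac1{2m}}\bigl(\|Kx\|^2+\alpha\|x\|^2\bigr).
\]
Hence $\|V_n-V\|\to0$ and $\|H-1\|\to0$. By the bounds in (ii), replacing $H$ by $1$ in \eqref{risk} causes an error $o(r_n)$. Since $s_{j+1}/s_j\to1$,
\[
\alpha^2\|UZ\|^2=\sup_j\frac{\alpha^2s_j}{(s_j^2+\alpha)^2}\sim\alpha^{\frac12}\max_{u>0}\frac u{(1+u^2)^2}=\frac{3\sqrt3}{16}\,\alpha^{\frac12}.
\]
For the variance, split the sum $\tr U^2(V_n-V)=\sum_j\frac{s_j}{s_j^2+\alpha}((V_n-V)\phi_j,\phi_j)$ at $j=R\alpha^{-1/2m}$. Using \eqref{trV} for the tail, we find
\[
|\tr U^2(V_n-V)|\le C\bigl(R\|V_n-V\|+R^{-m}\bigr)\alpha^{-\frac12-\frac1{2m}} .
\]
As $R$ is arbitrary, this is $o(\alpha^{-1/2-1/2m})$. Finally, Theorem \ref{main} gives
\[
\tr U^2V=\sum_j\frac{s_j^3}{(s_j^2+\alpha)^2}\sim d_m\Lambda\,\alpha^{-\frac12-\frac1{2m}} .
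\]
The limit now follows from \eqref{risk} and \eqref{scale}. Differentiating it in $c$ gives $c_*$.
\end{proof}

\subsection{Examples and discussions}

\begin{example}[The kernels of \cite{LZ}]
For the Dirichlet Green function and for $e^{-|s-t|}$ we have $m=2$, the set $\Gamma$ is the diagonal, and $a=-1$ and $a=-2$ respectively. Corollary \ref{local} recovers the classical formulas $s_j\sim(\pi j)^{-2}$ and $s_j\sim2(\pi j)^{-2}$. Since $d_2=\pi\sqrt2/16$, the best constants in \eqref{rule} are $c_*=6^{-1/4}$ and $c_*=3^{-1/4}$.
\end{example}

\begin{example}[Moving windows]
Let $m=1$, $0<b<1$ and $k=\mathbf 1\{|s-t|<b\}$. The component of $t_0$ is a path through the points of $(t_0+b\mathbb Z)\cap I$, with entries $\pm1$. The signs can be removed by diagonal unitary matrices. If the path has $n$ vertices, the integrand of \eqref{Lambda}, summed over these points, is the trace norm of its adjacency matrix,
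\[
\mathcal E_n=2\sum_{l=1}^n\Bigl|\cos\frac{\pi l}{n+1}\Bigr| .
\]
With $q=\lfloor1/b\rfloor$, we obtain
\[
\lim js_j(K)=\frac1\pi\Bigl[(1-qb)\,\mathcal E_{q+1}+\bigl((q+1)b-1\bigr)\mathcal E_q\Bigr].
\]

For the growing window $(Kx)(s)=\int_{bs}^sx(t)\,dt$, the components are infinite paths. Their vertices on each side are $ub^n$, $n\ge0$, for some $u\in(b,1)$, and $\omega(v)=v/t_0$. For $t_0=ub^n$ this gives $A=b^{-n}M$, where $M$ is the bidiagonal matrix with $M_{ll}=b^l$ and $M_{l,l+1}=-b^{l+1/2}$, $l\ge0$. Since $dt_0=b^ndu$,
\[
\lim js_j(K)=\frac{1-b}\pi\,\tr(M^*M)^{1/2}.
\]
Both operators map into $H^1(I)$, so Theorem \ref{stat} applies to them.
\end{example}

\begin{example}[Ellipses]
By rescaling, Theorem \ref{main} holds on any bounded interval. On $(-1,1)^2$, let $K_\vartheta$ have as its kernel the indicator function of the ellipse
\[
s^2-2st\cos\vartheta+t^2<\sin^2\vartheta,\qquad0<\vartheta<\pi,
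\]
and put $\Lambda_\vartheta=\lim js_j(K_\vartheta)$. Walking in the jump graph means following horizontal and vertical chords alternately, as in John's study of the wave equation \cite{John}.
\end{example}

\begin{theorem}
There is a continuous function $\vartheta\mapsto\Lambda_\vartheta^\infty$ such that $\Lambda_\vartheta=\Lambda^\infty_\vartheta$ if $\vartheta/\pi$ is irrational and $\Lambda_\vartheta<\Lambda^\infty_\vartheta$ if it is rational. In particular, $\Lambda_\vartheta$ is discontinuous at every rational multiple of $\pi$. For the unit disc,
\[
\Lambda_{\pi/2}=\frac1\pi\int_0^\pi|\sin\varphi\cos\varphi|^{1/2}d\varphi\approx0.539,\qquad\Lambda^\infty_{\pi/2}=\frac4\pi\Lambda_{\pi/2}\approx0.687 .
\]
\end{theorem}

\begin{proof}
The line $t=\cos\varphi$ meets the boundary at $s=\cos(\varphi\pm\vartheta)$, and the two jumps are $1$ and $-1$. So the component of $t_0=\cos\varphi$ has the vertices $v_l=\cos(\varphi+l\vartheta)$, with even $l$ on the $t$-side, and $\omega(v_l)=|\sin(\varphi+l\vartheta)|/\sin\varphi$. For almost every $\varphi\in(0,\pi)$ it is the line $\mathbb Z$ if $\vartheta/\pi$ is irrational, and a cycle of length $2q$ if $\vartheta/\pi=p/q$ in lowest terms.

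After diagonal sign changes, $A=M/\sin\varphi$, where
\[
M\delta_{2l}=b_{2l}\,\delta_{2l+1}-b_{2l-1}\,\delta_{2l-1},\qquad b_l=|\sin(\varphi+l\vartheta)\sin(\varphi+(l+1)\vartheta)|^{1/2}.
\]
Writing $|M|=(M^*M)^{1/2}$, we get $\Lambda_\vartheta=\frac1\pi\int_0^\pi\langle|M|\delta_0,\delta_0\rangle\,d\varphi$. Define $\Lambda^\infty_\vartheta$ by the same formula with $M$ acting on the line for every $\vartheta$. The operators $M^*M$ on the line are uniformly bounded and strongly continuous in $\vartheta$, so $\Lambda_\vartheta^\infty$ is continuous.

Let $\vartheta/\pi=p/q$. For $|\zeta|=1$, let $M_\zeta$ be the $q\times q$ matrix of the cycle with one entry $b_{2l-1}$ multiplied by $\zeta$. The periodic operator on the line is the direct integral of these matrices. The entries are $\pi$-periodic in $\varphi$, and the shift $\varphi\mapsto\varphi+2\vartheta$ moves the root to the next $t$-vertex. Therefore
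\[
\Lambda_\vartheta=\frac1{\pi q}\int_0^\pi\tr|M_1|\,d\varphi,\qquad\Lambda^\infty_\vartheta=\frac1{\pi q}\int_0^\pi\operatorname*{mean}_{|\zeta|=1}\tr|M_\zeta|\,d\varphi .
\]

We compare the traces by the determinant method used for magnetic fluxes through rings in \cite{LL}. It starts from the identity
\[
\tr|M_\zeta|=\frac1\pi\int_0^\infty\log\det(1+y^{-2}M_\zeta^*M_\zeta)\,dy .
\]
The coefficient of $y^{-2r}$ in this determinant is the sum of the squared moduli of the minors of $M_\zeta$ of order $r$. A proper subgraph of a cycle has at most one perfect matching, so for $r<q$ these moduli do not depend on $\zeta$. The products of the even and of the odd $b_l$ around the cycle have a common value $\beta$, which is positive for almost every $\varphi$. Hence $|\det M_\zeta|=\beta|1-\zeta|$. It follows that $\tr|M_\zeta|>\tr|M_1|$ for $\zeta\ne1$, and so $\Lambda_\vartheta<\Lambda_\vartheta^\infty$.

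For $\vartheta=\pi/2$ we have $q=2$, and every $b_l$ equals $b=|\sin\varphi\cos\varphi|^{1/2}$. The matrix $M_1$ has rank one and norm $2b$. On the line, $\langle|M|\delta_0,\delta_0\rangle$ is the mean of $b|1-\zeta|$, which is $4b/\pi$.
\end{proof}

\end{document}
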